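# On Defendability with a Fallible Third Party: A Topological Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition defends a security objective if all rational play is secure whenever its members favor the objective. We determine when a finite protocol can be made defendable under mixed Nash equilibrium by adding a fallible third party. Such a party leaves the original runs unchanged, fails with probabilities chosen by the designer, and never repairs an insecure run with certainty. The defenders care only about success or failure, and the other agents may collude.

We prove that a coalition can be made a defender set if and only if, for every nonempty set of attacks, its mixed strategy profiles that withstand all those attacks form a contractible space. For the grand coalition, the same condition yields an optimistic protocol in which no equilibrium ever calls the third party. It follows that the existence of such a protocol is undecidable, already for two agents.

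## 1 Introduction

A protocol can fail even when all its participants want it to succeed. They may reach a mixed equilibrium in which things sometimes go wrong and nobody can improve matters alone. Jamroga, Melissen and Schnoor [9] call an objective *defended* by a coalition if no rational play violates it, provided the coalition favors it. Their characterizations concern the grand coalition. For pure strategies they use *strategic knots*, which are sequences of unilateral deviations inside the objective that run into a cycle. For mixed Nash equilibrium they state only a negative result, for frames with injective outcomes. Their example is a contract-signing protocol with a trusted third party (TTP) that need not be reliable.

This suggests a design question. Suppose that a coalition does not defend a protocol. Can an unreliable TTP change that, if the existing runs must stay as they are? We consider frames with two outcomes, success and failure, and let the designer choose how the TTP's probability of failure depends on the play. The answer turns out to be a higher-dimensional version of the absence of knots.

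Our contributions are as follows. First, we characterize the coalitions that can be made defender sets against colluding non-defenders (Theorem 3.2). The criterion is contractibility of certain polyhedra determined by the objective. Secondly, we prove a dichotomy for the grand coalition (Theorem 3.3). Either some TTP makes all equilibria secure and is called in none of them, or every fallible TTP leaves an equilibrium in which a violation or a call has a probability bounded below independently of the TTP. Thirdly, no algorithm can tell these cases apart (Theorem 6.1). Finally, we show that the grand-coalition construction tolerates small unknown side incentives (Proposition 6.2).

### 1.1 Related Work

Protocols that use a TTP only in case of trouble are called *optimistic*, as in [2].

The closest game-theoretic results concern the Hofbauer–Myerson conjecture. Von Schemde and von Stengel [10], for generic bimatrix games, and Govindan, Laraki and Pahl [7], in general, show that an isolated equilibrium can be made unique by adding inferior replies exactly when its index is $+1$. Geffner and Tennenholtz [6] also add actions to strengthen a given equilibrium. These constructions choose separate payoffs for the players, which is not possible when all defenders want the same thing. Corollary 6.3 gives a counterpart of the index theorem for the optimal set of a common-interest game.

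Demichelis and Ritzberger [4] show that an asymptotically stable equilibrium component has index equal to its Euler characteristic. Our necessity proof is a standard gradient-descent deformation in the same spirit. The main work lies in the two converse constructions. They borrow the use of small probabilities at separated scales from implementation theory [1], and one of them rests on Whitehead's theory of collapses [13].

The form of our results recalls the topological theory of wait-free computation [8] and its undecidability theorem [5]. There the obstruction comes from asynchrony. Here it comes from equilibrium behavior.

## 2 Protocols and Extensions

A *game frame* has agents $N=\{1,\dots,n\}$ and finite nonempty strategy sets $\Sigma_i$, which we take to be disjoint. An *objective* is a set $\gamma\subseteq\Sigma=\prod_i\Sigma_i$. We write $\Sigma_D=\prod_{i\in D}\Sigma_i$, and $\Delta(A)$ for the probability distributions on $A$.

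**Definition 2.1 (Extensions).** An *extension* consists of finite sets $\Sigma_i'\supseteq\Sigma_i$ and a *risk function* $c:\Sigma'\to[0,1]$ that equals $0$ on $\gamma$ and $1$ on $\Sigma\setminus\gamma$.

- It is *fallible* if there are maps $\pi_i:\Sigma_i'\to\Sigma_i$, equal to the identity on $\Sigma_i$, such that $c(s)=0$ implies $\pi(s)\in\gamma$.
- It is *optimistic* if $c(s)>0$ for all $s\in\Sigma'\setminus\gamma$.

The number $c(s)$ is the probability of failure. An agent playing a new strategy $s_i$ follows $\pi_i(s_i)$ and also files a request with the TTP. The TTP may then abort or rescue the run, but a rescue is never certain. In an optimistic extension every call carries some risk. Optimistic extensions are clearly fallible.

We extend $c$ to mixed strategies by taking expectations. An agent who prefers success to failure minimizes $c$, whatever her two utility values are.

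**Definition 2.2 (Defenders).** Let $\emptyset\ne D\subseteq N$ and $O=N\setminus D$. For $p\in\Delta(\Sigma'_O)$, a *$p$-equilibrium* is a profile $x\in\prod_{i\in D}\Delta(\Sigma_i')$ at which no member of $D$ can lower $c(x,p)$ alone. The coalition $D$ *defends* the extension if $c(x,p)=0$ for every $p$ and every $p$-equilibrium $x$.

For $|O|\le1$ this is the mixed-strategy defendability of [9], applied to a two-outcome frame with chance, because an indifferent non-defender may play anything. For $|O|\ge2$ we also allow the non-defenders to correlate. If $O=\emptyset$, then $\Sigma_O$ is a singleton and we speak simply of Nash equilibria.

## 3 Characterizing Defendability

A *box* in a product of finite sets is a product $B=\prod_iB_i$ of nonempty subsets. A *box complex* is a family of boxes closed under taking sub-boxes. We identify it with the union of the polytopes $\prod_i\Delta(B_i)$. With one factor, this is a simplicial complex. A space is *contractible* if it is nonempty and its identity map is homotopic to a constant.

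**Definition 3.1.** For a coalition $D$ and a set of attacks $S\subseteq\Sigma_O$, let
$$K_S=\Big\{x\in\prod_{i\in D}\Delta(\Sigma_i):\ \operatorname{supp}(x)\times S\subseteq\gamma\Big\}.$$
For the grand coalition, let $K(\gamma)=\{x:\operatorname{supp}(x)\subseteq\gamma\}$.

These sets are box complexes. The vertices and edges of $K(\gamma)$ are the secure profiles and the unilateral deviations between them, so strategic knots live in its one-dimensional skeleton. Contractibility asks that the complex be connected and that every loop, and every higher-dimensional sphere, can be filled in by secure boxes.

**Theorem 3.2.** *A nonempty coalition $D$ defends some fallible extension if and only if $K_S$ is contractible for every nonempty $S\subseteq\Sigma_O$.*

**Theorem 3.3.** *Let $n\ge2$.*

1. *If $K(\gamma)$ is contractible, some optimistic extension has exactly $K(\gamma)$ as its set of Nash equilibria.*
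2. *Otherwise, every fallible extension has a Nash equilibrium that puts probability at least $\prod_i(|\Sigma_i|+1)^{-1}$ on $\Sigma'\setminus\gamma$.*

We prove the negative statements first. The constructions follow in Sections 4 and 5.

### 3.1 The Obstruction

**Lemma 3.4.** *Let $c\ge0$ be the common loss in a finite game, with mixed profile space $X$. If all equilibria lie in $Z=\{x\in X:c(x)=0\}$, then $Z$ is contractible.*

*Proof.* A minimizer of $c$ is an equilibrium, so $Z\neq\emptyset$. Let $\Lambda>0$ be a Lipschitz constant of $\nabla c$ on $X$, and let $f(x)$ be the Euclidean projection of $x-\nabla c(x)/\Lambda$ onto $X$. The map $f$ is continuous. Since $c$ is multilinear, its fixed points are exactly the equilibria, that is, the points of $Z$. The projection inequality gives $\langle\nabla c(x),f(x)-x\rangle\le-\Lambda\|f(x)-x\|^2$, and therefore
$$c(f(x))\le c(x)-\tfrac\Lambda2\|f(x)-x\|^2 .$$

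The set $Z$ is a box complex, so there is a retraction $r:U\to Z$ from an open neighborhood $U$ in $X$. Choose $\theta>0$ with $\{c<\theta\}\subseteq U$. On the compact set $\{c\ge\theta\}$, the map $f$ lowers $c$ by at least a fixed positive amount. Hence $f^m(X)\subseteq U$ for some $m$, and $r\circ f^m$ retracts the convex set $X$ onto $Z$. A retract of a contractible space is contractible. ∎

*Proof of necessity in Theorem 3.2.* Let $p$ be uniform on $S$. By Lemma 3.4, the zero set $Z$ of $c(\cdot,p)$ is contractible. It contains $K_S$. By fallibility, the affine extensions of the maps $\pi_i$ send $Z$ into $K_S$, and they fix $K_S$ pointwise. Thus $K_S$ is a retract of $Z$. ∎

### 3.2 The Probability of Leaving the Objective

**Lemma 3.5.** *Let $x$ be a Nash equilibrium of an extension, with $v=c(x)>0$.*

1. *Some profile $s^*$ has $c(s^*)>0$ and $x_i(s_i^*)\ge1/|\Sigma'|$ for all $i$.*
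2. *$x(\Sigma'\setminus\gamma)\ge\prod_i(|\Sigma_i|+1)^{-1}$.*

*Proof.* Put $\mu(s)=x(s)c(s)/v$. Every strategy used in $x$ has expected risk $v$, so $\mu$ is a distribution with marginals $x_i$. For (1), take a most likely profile under $\mu$.

For (2), merge each agent's new strategies into one symbol, and let $\bar x,\bar\mu$ be the resulting distributions. Then $\bar x$ is the product of the marginals of $\bar\mu$, and $\bar\mu(\gamma)=0$. Writing $\operatorname{Ent}$ for entropy and $\operatorname{KL}$ for relative entropy,
$$\log\frac1{x(\Sigma'\setminus\gamma)}\le\operatorname{KL}(\bar\mu\,\|\,\bar x)=\sum_i\operatorname{Ent}(\bar x_i)-\operatorname{Ent}(\bar\mu)\le\sum_i\log(|\Sigma_i|+1).\qquad∎$$

Necessity in Theorem 3.2 and Lemma 3.5(2) together prove Theorem 3.3(2).

## 4 Defendability by Arbitrary Coalitions

Assume that $K_S$ is contractible for all nonempty $S$. In the extension built below, the defenders report a mixed profile and move together along a contraction of it. Advancing lowers the risk by a factor, so the incentive to advance survives however rare the attack is. Indices $i,j$ range over $D$, and the non-defenders receive no new strategies.

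### 4.1 The Extension

Let $X=\prod_{i\in D}\Delta(\Sigma_i)=K_\emptyset$, and fix a pure profile $a^0\in K_{\Sigma_O}$.

**Lemma 4.1.** *There is a continuous map $H:X\times[0,1]\to X$ with $H(y,0)=y$, $H(y,1)=a^0$, and $H(K_{\{b\}}\times[0,1])\subseteq K_{\{b\}}$ for all $b\in\Sigma_O$.*

*Proof.* For a box $B$, put $S(B)=\{b:B\times\{b\}\subseteq\gamma\}$. The space $K_{S(B)}$ is contractible. It contains $B$, $a^0$, and $K_{S(B')}$ for all $B'\subseteq B$. We map the cell $B\times[0,1]$ into $K_{S(B)}$ by induction on dimension. Its boundary sphere is already mapped there, and contractibility allows us to extend to the interior. Finally, $B\subseteq K_{\{b\}}$ implies $K_{S(B)}\subseteq K_{\{b\}}$. ∎

Let $q=\max_i|\Sigma_i|$. Choose an integer $T\ge3$ such that arguments of $H$ at distance at most $1/T$ have images at distance less than $1/q$, in the maximum norm.

A *report* of defender $j$ is a vector $y\in\mathbb Z_{\ge0}^{\Sigma_j}$ with sum $T$. A vector $u\in\mathbb Z_{\ge0}^{\Sigma_j}$ *fits* $y$ if $y-u\in\{0,1\}^{\Sigma_j}$. A *guess about $j$* is a vector $u$ that fits some report of $j$, and we fix one such report $\hat y(u)$. The integer
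$$e(u,y)=\sum_{a\in\Sigma_j}(y(a)-u(a))(y(a)-u(a)-1)$$
is nonnegative, and vanishes exactly when $u$ fits $y$.

A strategy of defender $i$ consists of a report $y_i$, a *level* $t_i\in\{0,\dots,T\}$, and, if $t_i\ge1$, a guess $u_{ij}$ about each $j\ne i$. The original strategy $a$ is identified with level $0$ and the report that puts all its weight on $a$. For $b\in\Sigma_O$, define
$$F=\sum_{a\in\Sigma_D:\,(a,b)\notin\gamma}\ \prod_i\Big(\frac{y_i(a_i)}T\Big)^2,\qquad E=\sum_{i:\,t_i\ge1}\ \sum_{j\ne i}e(u_{ij},y_j),\qquad J=\sum_{i<j}\varphi(t_i-t_j),$$
where $\varphi(d)=\max(|d|-1,0)$. The risk is
$$c=\prod_i\Big(1-\frac{t_i}T\Big)\,(F+\lambda^2E)+\lambda J .$$
Here $\bar E$ is an upper bound on $E$, and $\lambda>0$ is so small that $\lambda\bar E<1$ and $\lambda^2\bar E+\lambda n^2T\le1/T$.

If all levels are $0$, then $c=F\le1$. Otherwise $c\le(1-1/T)+1/T$. On original profiles, $c$ takes the values required by Definition 2.1.

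**Lemma 4.2.** *The extension is fallible.*

*Proof.* If $t_i=0$, let $\pi_i(s_i)$ be a most likely strategy under $y_i/T$. Otherwise, let $y^i$ be the report profile consisting of $y_i$ and the vectors $\hat y(u_{ij})$, and let $\pi_i(s_i)$ be a most likely strategy under the $i$-th component of $H(y^i/T,t_i/T)$. The chosen strategy always has probability at least $1/q$.

Suppose $c(s,b)=0$. Then $J=0$, so any two levels differ by at most one.

If some level is $T$, all levels are at least $T-1$. Each point $H(y^i/T,t_i/T)$ is then at distance less than $1/q$ from $a^0$. Hence $\pi(s)=a^0$, and $(a^0,b)\in\gamma$.

If no level is $T$, then $F=E=0$. Thus $y/T\in K_{\{b\}}$, and each $y^i$ is within distance $1$ of $y$. Let $t$ be the least level and $z=H(y/T,t/T)\in K_{\{b\}}$. For $t_i\ge1$, the choice of $T$ gives $\pi_i(s_i)\in\operatorname{supp}z_i$. For $t_i=0$, the same holds because $z=y/T$. So $(\pi(s),b)\in\gamma$. ∎

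### 4.2 The Equilibria

Fix $p$, and suppose for contradiction that $x$ is a $p$-equilibrium with risk $v>0$. Every strategy used in $x$ has expected risk $v$, and no strategy has less. The expected risk of a strategy $(y,t,u)$ of defender $j$ has the form
$$\Big(1-\frac tT\Big)\big(\Phi_j(y)+\Psi_j(u)\big)+\lambda J_j(t).\tag{1}$$
Here $J_j(t)$ is the expectation of $J$. The term $\Psi_j(u)\in[0,\lambda^2\bar E]$ comes from $j$'s own guesses and is absent for $t=0$. The term $\Phi_j\ge0$ collects the rest. Both include the random weight $\omega_j=\prod_{i\ne j}(1-t_i/T)$ inside the expectation.

The function $\Phi_j$ is a separable quadratic. The coefficient of $y(a)^2$ is
$$\alpha_a=f_a+\lambda^2\,\mathbb E\big[\omega_j\cdot|\{i\ne j:t_i\ge1\}|\big],$$
where $f_a\ge0$ is the contribution of $F$.

**Lemma 4.3.** *Every defender $i$ has a tuple of guesses $u^*$ with $\Psi_i(u^*)=0$, unless she plays level $T$ with probability one.*

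*Proof.* If another defender is at level $T$ with probability one, then $\omega_i=0$ and any tuple works. So assume that every defender sometimes uses a level below $T$, and fix a defender $j$.

We first show that $\alpha_a>0$ for all $a\in\Sigma_j$. Suppose $\alpha_a=0$. Then $f_a=0$, and by independence every defender $k\neq j$ uses only the levels $0$ and $T$.

Suppose such a $k$ uses both levels, with report $y$ at level $0$. Compare these two strategies with $(y,1,u)$ and $(y,T-1,u)$, for any $u$. Since $T\ge3$, every $t\in\{0,\dots,T\}$ satisfies
$$\varphi(1-t)+\varphi(T-1-t)\le\varphi(-t)+\varphi(T-t)-1 .$$
By (1), the two new risks sum to at most $2v+\lambda^2\bar E-\lambda<2v$, which is impossible. Thus all $k\ne j$ stay at level $0$. But then $j$'s original strategy $a$ has risk $T^2f_a=0<v$, again a contradiction.

By (1), every report that $j$ uses at a level below $T$ minimizes $\Phi_j$. Suppose two such reports satisfy $y(a)\ge y'(a)+2$. Choose $a'$ with $y(a')<y'(a')$. Move one unit from $a$ to $a'$ in $y$, and one unit the opposite way in $y'$. This changes $\Phi_j(y)+\Phi_j(y')$ by
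$$-2\alpha_a\big(y(a)-y'(a)-1\big)-2\alpha_{a'}\big(y'(a')-y(a')-1\big)<0,$$
contradicting minimality. So these reports differ by at most one in each coordinate, and their coordinatewise minimum fits all of them.

Let $u^*$ consist of these minima for $j\ne i$. Reports used at level $T$ occur only when $\omega_i=0$. Hence $\Psi_i(u^*)=0$. ∎

*Proof of sufficiency in Theorem 3.2.* Let $t$ be the least level used by any defender, say by $i$ with report $y$. We have $t<T$, since otherwise $v=0$. Let $i$ replace this strategy by $(y,t+1,u^*)$. All other levels are at least $t$, so neither summand of (1) increases.

If another defender sometimes uses a level of at least $t+2$, the second summand strictly decreases. Otherwise $J_i(t)=0$, so the first summand equals $v>0$, and it strictly decreases. In both cases $i$ has a profitable deviation. Thus every $p$-equilibrium has risk zero. ∎

## 5 Defendability in Optimistic Extensions

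The extension of Section 4 has equilibria that use the TTP. To prove Theorem 3.3(1), we must instead lead the agents back to the original protocol. We do this along a sequence of collapses.

### 5.1 Collapses of Box Complexes

Let $L$ be the complex of all boxes $B$ of $\Sigma_{-1}=\Sigma_2\times\dots\times\Sigma_n$ such that $\{a\}\times B\subseteq\gamma$ for some $a\in\Sigma_1$.

**Lemma 5.1.** *$L$ is homotopy equivalent to $K(\gamma)$.*

*Proof.* Quillen's fiber theorem (see [3]) says that an order-preserving map of finite posets is a homotopy equivalence if the preimage of every principal upper set is contractible. Apply it to the projection $A\times B\mapsto B$ between the posets of boxes. Fix $B\in L$ and put $A_B=\{a:\{a\}\times B\subseteq\gamma\}$. On the preimage of $\{B':B'\supseteq B\}$, the comparisons $A\times B'\supseteq A\times B\subseteq A_B\times B$ give a homotopy from the identity to a constant. ∎

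Suppose that $\sigma$ is the only box of a complex that properly contains a box $\tau$. Then $\sigma=\tau+w$, meaning that $\sigma$ arises by adding one element $w$ to one factor of $\tau$. Removing $\tau$ and $\sigma$ is an *elementary collapse*, and its inverse is an *elementary expansion*. We write $M\searrow M_0$ for a sequence of elementary collapses. The *size* of a box is the sum of the cardinalities of its factors. We use two simple rules.

- **Gluing.** If $M\searrow M_0$ and $M'\cap M\subseteq M_0$, then $M'\cup M\searrow M'\cup M_0$. Indeed, no box of $M'$ contains a removed box.
- **Toggling $w$.** If $M_0\subseteq M$ are complexes and $M\setminus M_0$ splits into pairs $\{B,B+w\}$ for one fixed $w$, then $M\searrow M_0$. Remove the pairs in order of decreasing size.

Whitehead [13] proved that every finite contractible simplicial complex can be reduced to a vertex by elementary collapses and expansions. The next lemma is the familiar strengthening in which the expansions come first. We include its proof for completeness.

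**Lemma 5.2.** *For every finite contractible simplicial complex $Z$, some simplicial complex collapses both to $Z$ and to a vertex.*

*Proof.* Let $Z=Z_0,\dots,Z_r$ be Whitehead's sequence. We build complexes $M_j$ that collapse both to $Z$ and to an induced subcomplex isomorphic to $Z_j$, which we identify with $Z_j$. Start with $M_0=Z$.

If $Z_{j+1}$ expands $Z_j$, put $M_{j+1}=M_j\cup Z_{j+1}$, taking any new vertex to be fresh. Since $Z_j$ is induced, the two parts meet in $Z_j$. Gluing gives collapses to both parts, and $Z_{j+1}$ is induced.

If $Z_j\searrow Z_{j+1}$, give each vertex $a$ of $Z_{j+1}$ a fresh twin $a'$. Let $W$ consist of the sets that become faces of $Z_{j+1}$ when twins are identified. We can delete the twins $a'$ one at a time by toggling $a$, so $W\searrow Z_{j+1}$. By symmetry, $W$ also collapses to the copy of $Z_{j+1}$ on the twins. By gluing, $M_{j+1}=M_j\cup W$ collapses to $M_j$ and to $W$, and hence to that copy, which is induced. ∎

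**Lemma 5.3.** *If $L$ is contractible, there is a finite set $\Sigma_2'\supsetneq\Sigma_2$ such that the complex of all boxes of $\Sigma_2'\times\Sigma_3\times\dots\times\Sigma_n$ collapses to $L$.*

*Proof.* Let $Y$ be the complex of all boxes of $\Sigma_3\times\dots\times\Sigma_n$, a single point if $n=2$. We write boxes as $A\times C$ with $C\in Y$. By toggling, a simplicial collapse $M\searrow M_0$ induces $M\times Y\searrow M_0\times Y$.

Let $Z$ be the barycentric subdivision of $L$. Its vertices are the boxes of $L$, and its faces are the nonempty chains $\phi$ of such boxes. Write $A_\phi\times C_\phi$ for the least box of $\phi$. By Lemma 5.2, some complex $M$ collapses to $Z$ and to a vertex $o$. Take its vertices to be disjoint from $\Sigma_2$. Define box complexes
$$L^+=L\cup\{(A\cup\phi)\times C:\ \phi\in Z,\ A\subseteq A_\phi,\ C\subseteq C_\phi\},\qquad L^-=\{\phi\times C:\ \phi\in Z,\ C\subseteq C_\phi\},$$
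where $A$ may be empty. Then $L^+\cap(M\times Y)=L^-$. We establish three collapses.

*(a) $L^+\searrow L$.* Delete the vertices $\rho$ of $Z$ in order of increasing size of the box $\rho$. At the turn of $\rho$, it is the least member of every remaining chain that contains it. The boxes that use this vertex are therefore paired by toggling a fixed element of the first factor of $\rho$.

*(b) $L^+\searrow L^-$.* A box of $L^+\setminus L^-$ has the form $(A\cup\phi)\times C$ with $A\ne\emptyset$ and $\phi$ possibly empty. Call $\rho=A\times C\in L$ its *trace*. Remove these boxes in order of decreasing size of the trace. Those with trace $\rho$ correspond to the possibly empty chains of boxes containing $\rho$, so they are paired by toggling the vertex $\rho$.

*(c) $Z\times Y\searrow L^-$.* Treat the chains $\phi$ in order of decreasing length. For each $j\ge3$ and each $b\in\Sigma_j$ outside the corresponding factor of $C_\phi$, remove the remaining boxes $\phi\times C$ that use $b$, by toggling a fixed element of that factor. No remaining box $\phi'\times C'$ with $\phi'\supsetneq\phi$ contains one of them, since $C'\subseteq C_{\phi'}\subseteq C_\phi$.

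Put $R=L^+\cup(M\times Y)$. By gluing, $M\searrow Z$ together with (c) and (a) gives $R\searrow L^+\searrow L$. Likewise (b) gives $R\searrow M\times Y\searrow\{o\}\times Y$.

Let $\Sigma_2'$ consist of $\Sigma_2$, the vertices of $M$, and one more element $z$. Toggling $z$ collapses the complex of all boxes to
$$R\ \cup\ \{B+z:B\in R\}\ \cup\ (\{z\}\times Y).$$
For each step $(\tau,\sigma)$ of $R\searrow\{o\}\times Y$ in turn, remove $(\tau+z,\sigma+z)$. Outside $R$, only the boxes $\{z\}\times C$ and $\{o,z\}\times C$ remain, and toggling $o$ removes them. Finally, $R\searrow L$. ∎

### 5.2 From Collapses to Incentives

*Proof of Theorem 3.3(1).* By Lemma 5.1, $L$ is contractible. Take $\Sigma_2'$ from Lemma 5.3, and put $\Sigma_i'=\Sigma_i$ for $i\ge3$. Reading the collapse backwards gives complexes
$$L=L_0\subset L_1\subset\dots\subset L_m,\qquad L_k=L_{k-1}\cup\{\tau_k,\sigma_k\},\qquad\sigma_k=\tau_k+w_k .$$
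Here $m\ge1$ and $\sigma_m=\Sigma'_{-1}$. Let $i_k\ge2$ be the agent who owns $w_k$.

**The extension.** For each *stage* $k\in\{1,\dots,m\}$, agent 1 receives the following new strategies, called *requests*. Each has a box and a fee.

- The *push* has box $\sigma_k$. Its fee is $9^k$ if agent $i_k$ plays $w_k$, and $2\cdot9^k$ otherwise.
- There is one *guard* for each box obtained from $\sigma_k$ by deleting a single element other than $w_k$. Its fee is $9^k/3$. Its box belongs to $L_{k-1}$.

Put $\kappa=1/|\Sigma'|$ and $\delta=\kappa^n/(3\cdot27^m)$. For a request $r$ of stage $k$ with box $B$, define
$$c(r,s_{-1})=\delta^n\cdot\text{fee}+3^{-k}\delta^{n-1}\cdot\mathbf 1[s_{-1}\notin B]\ \in(0,1).$$
All remaining profiles have risk $0$ if they lie in $\gamma$, and risk $1$ otherwise. This extension is optimistic, and its zero set $K(\gamma)$ consists of equilibria.

Suppose that $x$ is an equilibrium with risk $v>0$. Agent 1 can play the push of stage $m$, so
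$$v\le2\cdot9^m\delta^n<\kappa^n3^{-m}\delta^{n-1}.\tag{2}$$

**Step 1: agent 1 uses a push.** Take $s^*$ from Lemma 3.5(1). As $v\ge\kappa^nc(s^*)$, we have $0<c(s^*)<1$. So $s_1^*$ is a request, say of stage $k$ with box $B$, and it has probability at least $\kappa$. For $i\ge2$, a strategy outside $B_i$ has risk at least $\kappa3^{-m}\delta^{n-1}>v$. Hence $\operatorname{supp}x_{-1}\subseteq B$.

If $s_1^*$ were a guard, we would have $v=9^k\delta^n/3$ and $B\in L_{k-1}$. Then either $B\in L$ and an original strategy has risk $0$, or $B\subseteq\sigma_j$ for some $j<k$ and that push has risk at most $2\cdot9^{k-1}\delta^n<v$. Both are impossible. So $s_1^*$ is the push of stage $k$, and with $\varepsilon=9^k\delta^n$,
$$\operatorname{supp}x_{-1}\subseteq\sigma_k,\qquad\varepsilon\le v\le2\varepsilon .$$

**Step 2: every strategy in $\tau_k$ has substantial probability.** Let $g$ be the minimum of $x_i(a)$ over all $i\ge2$ and $a\in(\tau_k)_i$. The element of a singleton factor of $\sigma_k$ has probability one, and factor $i_k$ is not a singleton. So the minimum is attained in a factor of $\sigma_k$ with at least two elements. Deleting a minimizer there gives a guard whose box is missed with probability exactly $g$. Its risk is at least $v$, so
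$$3^{-k}\delta^{n-1}g\ \ge\ v-\varepsilon/3\ \ge\ 2v/3 .\tag{3}$$
In particular, $g\ge\frac23\,27^k\delta\ge\delta$.

**Step 3: agent 1 uses only requests of stage $k$.**

- A request of a later stage has risk at least $3\varepsilon>v$.
- The box of a request of an earlier stage lies in $L_{k-1}$, so it does not contain $\tau_k$. It is missed with probability at least $g$. By (3), the risk is at least $2v$.
- Since $\tau_k\notin L$, each original strategy of agent 1 has risk $1$ against some profile of $\tau_k$. Its expected risk is at least $g^{n-1}\ge\delta^{n-1}$, which exceeds $v$ by (2).

**Step 4: the contradiction.** The box of every request of stage $k$ has $w_k$ in its factor $i_k$. For agent $i_k$, replacing any other strategy by $w_k$ therefore never raises the risk, and it strictly lowers the risk against the push. So she plays $w_k$ with probability one. This gives $g=0$, contradicting Step 2. ∎

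## 6 Undecidability and Unknown Incentives

Whether a *given* extension with rational risks is defended is a first-order question about the reals, and so it is decidable by Tarski's theorem. The design problem is not.

**Theorem 6.1.** *Given a finite two-agent frame and an objective, it is undecidable whether the grand coalition defends some fallible extension. The same holds for optimistic extensions. In either case, no computable function of the input bounds the number of strategies in a smallest defended extension, when one exists.*

*Proof.* By a theorem of Novikov, it is undecidable whether a finite simplicial complex $Z$ is contractible ([12, §10]; see also the appendix of [11]). Let agent 1 choose a face $\sigma$ of $Z$, let agent 2 choose a vertex $a$, and let the objective be $a\in\sigma$. Then $L=Z$. By Lemma 5.1 and Theorems 3.2 and 3.3, a defended extension of either kind exists exactly when $Z$ is contractible.

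For fixed strategy sets and maps $\pi_i$, the existence of a suitable risk function is again a first-order statement about the reals. A computable size bound would therefore give a decision procedure. ∎

Agents may also have unknown preferences about *how* a run proceeds. If these are small relative to the value of success, their effect is of higher order.

**Proposition 6.2.** *Fix an optimistic extension defended by $N$, with $n\ge2$. Give agent $i$ the utility $-c+\eta r_i$, where $\eta\ge0$ and $r_i:\Sigma'\to[0,1]$ is arbitrary. Then every Nash equilibrium puts probability $O(\eta^{n/(n-1)})$ on $\Sigma'\setminus\gamma$, with a constant that depends only on the extension.*

*Proof.* Let $x$ be an equilibrium, let $s$ be a most likely profile outside $\gamma$, and suppose that $P=x(s)>0$. Let $c_0$ be the least positive value of $c$ on pure profiles. Some agent has $x_i(s_i)\le P^{1/n}$. Since $s_i$ is a best reply,
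$$c_0P^{1-1/n}\le c(s_i,x_{-i})\le c(x)+\eta\le|\Sigma'|P+\eta .$$
Limits of such equilibria as $\eta\to0$ are equilibria for $c$, and so lie in $K(\gamma)$. By compactness, $P\to0$ uniformly. For small $\eta$ we thus have $|\Sigma'|P^{1/n}\le c_0/2$, which gives $P\le(2\eta/c_0)^{n/(n-1)}$. Larger values of $\eta$ are covered by enlarging the constant. ∎

The result can also be stated without reference to protocols.

**Corollary 6.3.** *Let $\gamma$ be the set of optimal pure profiles of a finite common-interest game with $n\ge2$ players. One can add finitely many strategies, keeping interests common and making every new profile suboptimal, so that all mixed Nash equilibria are optimal, if and only if $K(\gamma)$ is contractible.*

*Proof.* Normalize the loss to be $0$ on $\gamma$ and at least $1$ elsewhere. Necessity is Lemma 3.4. For sufficiency, Section 5.2 applies unchanged, since it uses the value $1$ on $\Sigma\setminus\gamma$ only as a lower bound. ∎

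## 7 Example: Channel Selection

Alice and Bob each choose one of the channels $1,\dots,m$, where $m\ge4$.

If they must choose the same channel, $K(\gamma)$ consists of $m$ isolated points, and no fallible extension is defended.

If they must choose different channels, $L$ is the boundary of a simplex, a sphere of dimension $m-2$. Every cycle of deviations can be filled in, yet again no fallible extension is defended. The obstruction is a higher-dimensional knot.

Now suppose that their channels must differ by at most one. The original protocol is not defended: if both choose uniformly from $\{1,4\}$, they are in an equilibrium that fails with probability $1/2$. However, $L$ is a strip of triangles and is contractible. So some optimistic extension removes all insecure equilibria, and no equilibrium calls its TTP.

Finally, keep this last requirement, take $m=6$, and add an adversary who jams one channel, which both agents must avoid. If she can jam only channel $1$ or channel $6$, each $K_S$ is the previous complex on an interval of channels. Alice and Bob then defend a fallible extension. If she can jam only channel $3$, then $K_{\{3\}}$ is disconnected and they defend none. Honest agents could still guarantee the objective by both choosing channel $1$. Thus favoring an objective is strictly weaker than following a protocol for it, even with the help of any fallible TTP.

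## 8 Conclusions

For defenders who care only about success, we have characterized the coalitions that a fallible TTP can turn into defender sets against colluding opponents. The answer depends only on the homotopy types of the complexes of secure strategies, and it cannot be computed. For the grand coalition, the TTP need never be used in equilibrium.

Two questions remain open. Our extension is built for one coalition at a time, and we do not know when a single extension serves several coalitions. Also, for two or more non-defenders who must randomize independently, the condition of Theorem 3.2 is sufficient, but we have not determined the exact condition.
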